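\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp complexity of the loopless forward-reflected-backward method
in Bregman setups for finite-sum variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}
\par
We consider monotone variational inequalities with $M$ components that are Lipschitz in mean. In the Euclidean setup, the loopless variance-reduced forward-reflected-backward method needs $O(M+\sqrt M/\eps)$ component evaluations to bring the expected gap of its averaged iterate below $\eps$. We show that this guarantee fails in Bregman setups and determine what replaces it. Suppose that the Lipschitz constant, the Bregman radius and the initial operator value are bounded by fixed constants. Then the best constant step size, inertial weight, refresh probability and batch size give the worst-case complexity
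\[
\Theta\big(M+\min\{\eps^{-2},\ M^{3/5}\eps^{-6/5},\ M\eps^{-1}\}\big).
\]
With the usual Euclidean tuning, the worst-case expected gap after $S\gg M$ iterations is $\Theta(\sqrt{M/S})$, although the gap with maximum and expectation interchanged is $O(\sqrt M/S)$. This slow rate occurs on $3\times2$ matrix games with the entropy and exact operator values, and its lower bound also holds for loopless mirror-prox. All lower bounds concern the named methods with uniform averaging.

\section{Introduction}

Let $\mathcal X$ be a finite-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$, and let $K\subset\mathcal X$ be closed and convex. The finite-sum variational inequality (FSVI) asks for $x^*\in K$ with
\begin{equation}\label{vi}
\ip{F(x^*)}{u-x^*}\ge0\quad\forall u\in K,\qquad F=\frac1M\sum_{i=1}^MF_i .
\end{equation}
We assume that $F$ is monotone and count evaluations of the components $F_i$.

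Deterministic methods such as mirror-prox \cite{Nem} and forward-reflected-backward splitting (FoRB) \cite{MT} reach an $\eps$-gap at cost $O(M/\eps)$. Variance reduction lowers this cost by evaluating $F$ only at an occasional \emph{snapshot}. In a \emph{loopless} method \cite{KHR}, a coin decides at each iteration whether the snapshot is refreshed. The loopless method VR-FoRB \cite{AMC} has the guarantee $O(M/\eps)$. Alacaoglu and Malitsky \cite{AM} added a pull towards the snapshot and obtained $O(M+\sqrt M/\eps)$, which matches the lower bounds of \cite{HXZ}.

The loopless results of \cite{AM} are Euclidean. For Bregman distances, that paper uses a double loop. Nested loops also appear in the earlier work \cite{CJST} and in the Bregman part of the recent work \cite{DESSS}. The method VR-FoRMAB \cite{AZ} refreshes periodically and pulls towards an average over the previous period.

Wang and Zhang \cite{WZ} proposed a Bregman method with a coin-driven snapshot and stated the complexity $O(\sqrt M/\eps)$. Their snapshot is always one of the two latest iterates, and their inertial term pulls towards the older of the two. Such a snapshot moves in most iterations, so their method in fact costs $\Omega(M/\eps)$; see Remark \ref{rem:wz}. The natural improvement is to keep the snapshot until the coin refreshes it, and to let the inertial term pull towards it. The result is Algorithm \ref{alg1} below, the Bregman form of \cite[Algorithm 4]{AM}. This raises two questions, to which we have found no answer in the literature. Is the Euclidean restriction in the loopless analysis only a weakness of the proof? If it is not, how much can be recovered by tuning?

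We answer both questions for the uniformly averaged iterate, which is the output analyzed in \cite{AM,WZ}. Let $p$ be the refresh probability and $\mu$ the inertial weight. For $0<\mu\le p\le\frac12$ and large $S$, the coins cause a worst-case error of order
\begin{equation}\label{newterm}
\frac{\mu}{p}\cdot\frac1{\sqrt{pS}}
\end{equation}
after $S$ iterations. Theorem \ref{thm:game} proves this lower bound on $3\times2$ matrix games, for every step size and batch size, and also for loopless mirror-prox. Theorem \ref{thm:upper} shows that, for small enough steps, \eqref{newterm} is the only term that must be added to the Euclidean bound for Algorithm \ref{alg1}. Theorem \ref{thm:main} then optimizes over all constant parameters; see Table \ref{tab}. In particular, for $\eps\le M^{-2}$ no tuning improves on the deterministic order $M/\eps$.

\begin{table}[h]
\centering
\caption{Component evaluations for monotone FSVI \eqref{vi}}\label{tab}
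\begin{tabular}{|l|c|c|c|}\hline
Method & Setup & Snapshot & Complexity\\\hline
\cite[Algorithm 4]{AM} & Euclidean & loopless & $O(M+\sqrt M/\eps)$\\\hline
\cite[Algorithm 2]{AM} & Bregman & double loop & $O(M+\sqrt M/\eps)$\\\hline
\cite[Algorithm 1]{WZ} & Bregman & recent iterate & $\Omega(M/\eps)$ (Remark \ref{rem:wz})\\\hline
Algorithm \ref{alg1}, best tuning & Bregman & loopless &
$\Theta(M+\min\{\eps^{-2},M^{3/5}\eps^{-6/5},M/\eps\})$\\\hline
\end{tabular}
\end{table}

The mechanism is as follows. The pull towards a random snapshot makes the iterates follow their trajectory at a random speed, so the uniform average gives slightly wrong weights to its parts. Under the entropy, a strategy can stay almost extinct for a long time while its payoff changes by a constant. The wrong weights then produce an error of order $S^{-1/2}$.

Long excursions near the boundary were used by Cai et al.\ \cite{Cai} to show that the last iterate of optimistic multiplicative weights is slow, and we borrow that idea. In their deterministic setting the averaged iterate remains fast. Our example also separates the expected gap from the weaker measure in which the expectation is taken before the maximum, a distinction discussed in \cite{ACW}. The upper bound builds on the Lyapunov arguments of \cite{AM,AMC}.

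Section 2 collects the tools. Section 3 states the algorithms and proves the upper bounds. Section 4 constructs the examples and proves the lower bounds, and Section 5 concludes.

\section{Preliminaries}

A \emph{Bregman setup} consists of $K$, the norm, and a continuous function $f:K\to\mathbb R$ that is $1$-strongly convex and is differentiable on ${\rm dom}(\partial f)$. Its Bregman distance satisfies
\[
D(x,y)=f(x)-f(y)-\ip{\nabla f(y)}{x-y}\ge\tfrac12\|x-y\|^2 .
\]
We fix a starting point $x_0\in{\rm dom}(\partial f)$ and a compact set $\cC\subset K$, and put
\[
\Gap(z)=\max_{u\in\cC}\ip{F(u)}{z-u}.
\]
We write $\|Z\|_{L^r}=(\E|Z|^r)^{1/r}$, using the appropriate norm when $Z$ is a vector. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $0^0=1$.

\begin{lemma}[see \cite{AM}]\label{lem:prox}
Let $\gamma,\mu\ge0$ with $\gamma+\mu=1$, and let $x,w\in{\rm dom}(\partial f)$. If $x^+$ minimizes $\ip v\cdot+\gamma D(\cdot,x)+\mu D(\cdot,w)$ over $K$, then $x^+\in{\rm dom}(\partial f)$ and, for all $u\in K$,
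\[
D(u,x^+)\le\gamma D(u,x)+\mu D(u,w)-\ip v{x^+-u}-\gamma D(x^+,x)-\mu D(x^+,w).
\]
\end{lemma}

The next lemma is a form of a standard estimate from \cite{NJLS}.

\begin{lemma}\label{lem:max}
Let $D(\cdot,x_0)\le\bar D$ on $\cC$, and let $Z=\sum_s\zeta_s$ be a finite sum of martingale differences. Then
$\E\max_{u\in\cC}\ip Z{u-x_0}\le(2\bar D\sum_s\E\|\zeta_s\|_*^2)^{1/2}$.
\end{lemma}
\begin{proof}
The function $\varphi(\zeta)=\sup_{u\in K}\{\ip\zeta{u-x_0}-D(u,x_0)\}$ is $1$-smooth for $\|\cdot\|_*$, and $\varphi(0)=0$. Adding the differences one at a time gives $\E\varphi(tZ)\le\frac{t^2}2\sum_s\E\|\zeta_s\|_*^2$. Now use $\ip Z{u-x_0}\le(\bar D+\varphi(tZ))/t$ and optimize over $t>0$.
\end{proof}

\begin{lemma}[Rosenthal's inequality, {\cite[Theorem 2.12]{HH}}]\label{lem:ros}
Real martingale differences $\zeta_s$ for a filtration $(\mathcal F_s)$ satisfy
\[
\E\Big(\sum_s\zeta_s\Big)^4\lesssim\E\Big(\sum_s\E[\zeta_s^2\mid\mathcal F_{s-1}]\Big)^2+\sum_s\E\zeta_s^4 .
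\]
\end{lemma}

\section{Algorithm and convergence analysis}

The parameters are a step size $\alpha>0$, an inertial weight $\mu\in[0,1]$, a probability $p\in(0,1]$, a batch size $b\ge1$ and a number of iterations $S\ge1$. Put $\gamma=1-\mu$. Let $\chi_1,\chi_2,\dots$ be Bernoulli($p$) coins. Let $F_{B^s}$ be the average of $b$ components drawn uniformly at iteration $s$. All coins and draws are independent. Write
\[
\Pi_s(v)=\arg\min_{x\in K}\{\alpha\ip vx+\gamma D(x,x_s)+\mu D(x,w_s)\}.
\]

\begin{algorithm}[loopless FoRB]\label{alg1}
Set $w_0=w_{-1}=x_0$. For $s=0,\dots,S-1$, compute
\[
\Delta^s=F(w_s)+F_{B^s}(x_s)-F_{B^s}(w_{s-1}),\qquad x_{s+1}=\Pi_s(\Delta^s),\qquad
w_{s+1}=\begin{cases}x_{s+1},&\chi_{s+1}=1,\\ w_s,&\chi_{s+1}=0.\end{cases}
\]
Return $z^S=\frac1S\sum_{s=1}^Sx_s$.
\end{algorithm}

\begin{algorithm}[loopless mirror-prox]\label{alg2}
Proceed as in Algorithm \ref{alg1}, but with
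\[
x_{s+1/2}=\Pi_s(F(w_s)),\qquad\Delta^s=F(w_s)+F_{B^s}(x_{s+1/2})-F_{B^s}(w_s).
\]
Return $z^S=\frac1S\sum_{s=1}^Sx_{s-1/2}$.
\end{algorithm}

For the Euclidean distance and $b=1$, these are Algorithms 4 and 1 of \cite{AM}. Algorithm \ref{alg1} with $\mu=0$ and $b=1$ is VR-FoRB. As usual, the expected cost of a run is
\begin{equation}\label{cost}
N=M+(pM+2b)S .
\end{equation}

\begin{remark}\label{rem:wz}
The method of \cite{WZ} uses the same $\Delta^s$ as Algorithm \ref{alg1}. It has $D(x,x_{s-1})$ in place of $D(x,w_s)$, and it sets $w_{s+1}=x_s$ when $\chi_{s+1}=0$. For $s\ge1$, its snapshots $w_s$ and $w_{s+1}$ are the same iterate only if $\chi_s=1$ and $\chi_{s+1}=0$. This has probability at most $\frac14$. An iteration therefore costs at least $3M/4$ on average, rather than the $pM+2$ counted in \cite[Corollary 3.1]{WZ}.

Moreover, that method needs $S\ge1/\eps-1$ iterations. Take the Euclidean setup on $K=\mathbb C$, with $x_0=1$, $\cC$ the unit disc, and all components equal to $x\mapsto\mathrm i\omega x$, where $\omega\in[-1,1]$. Then $\E z^S=P(\omega)$ for a polynomial $P$ of degree at most $S$ with $P(0)=1$, and $\E\Gap(z^S)\ge|\omega P(\omega)|$. Bernstein's inequality at $\omega=0$ gives $1\le(S+1)\max_{[-1,1]}|\omega P(\omega)|$. So the total cost is $\Omega(M/\eps)$ for all parameters.
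\end{remark}

Fix a constant $\bar D\ge4$. We work with the following normalized class of problems, in arbitrary Bregman setups.

\smallskip\noindent
{\bf Assumption} (A1) The set $\cC$ contains a solution $x^*$, and $D(\cdot,x_0)\le\bar D$ on $\cC$.\\
{\bf Assumption} (A2) The operator $F$ is monotone on $K$.\\
{\bf Assumption} (A3) $\frac1M\sum_i\|F_i(x)-F_i(y)\|_*^2\le\|x-y\|^2$ for all $x,y\in K$.\\
{\bf Assumption} (A4) $\|F(x_0)\|_*\le1$.

\smallskip\noindent
By (A3), $F$ is $1$-Lipschitz. From now on, $O$ and $\Theta$ hide constants that depend only on $\bar D$. The admissible step size is governed by
\[
\rho=\sqrt{\mu+p^2+1/S}.
\]

\begin{theorem}\label{thm:upper}
Assume (A1)--(A4), $0\le\mu\le p\le\frac12$ and $\alpha\le\rho/17$. Put $G=1+19\sqrt{\bar D}$. Then Algorithm \ref{alg1} satisfies
\[
\max_{u\in\cC}\E\ip{F(u)}{z^S-u}\le\frac{4\bar D}{\alpha S},\qquad
\E\Gap(z^S)\le\frac{7\bar D}{\alpha S}+3G\sqrt{\bar D}\,\frac\mu p\,\frac1{\sqrt{pS}} .
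\]
\end{theorem}
\begin{proof}
Put $r_s=\|x_s-w_{s-1}\|$ and $d_s=F(x_s)-F(w_{s-1})$, and write $\Delta^s=F(w_s)+d_s+e_s$. The $e_s$ are martingale differences. By (A3) and convexity of the squared norm,
\[
\|d_s\|_*\le r_s,\qquad\E\|d_s+e_s\|_*^2\le\E r_s^2,\qquad\E\|e_s\|_*^2\le4\E r_s^2 .
\]

\emph{Step 1: a pathwise inequality.} Define functions on $K$ by $X_0=W_0=D(\cdot,x_0)$ and
\begin{gather*}
a_s(u)=\alpha\ip{\Delta^s}{x_{s+1}-u}+\tfrac\gamma2\|x_{s+1}-x_s\|^2+\tfrac\mu2r_{s+1}^2,\\
X_{s+1}=\gamma X_s+\mu W_s-a_s,\qquad W_{s+1}=W_s+\chi_{s+1}(X_{s+1}-W_s).
\end{gather*}
Lemma \ref{lem:prox} and induction give $X_s\ge D(\cdot,x_s)$ and $W_s\ge D(\cdot,w_s)$. The function $\Phi_s=\gamma X_s+\frac\mu pW_s$ obeys
\[
\Phi_{s+1}=\Phi_s-a_s+m_{s+1},\qquad m_{s+1}=\tfrac\mu p(\chi_{s+1}-p)(X_{s+1}-W_s).
\]
Also $\Phi_0\le2\bar D$ on $\cC$, and $\Phi_s(u)\ge\frac14\|x_s-u\|^2$ since $\gamma\ge\frac12$. Next,
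\begin{align*}
\ip{\Delta^s}{x_{s+1}-u}={}&\ip{F(x_{s+1})}{x_{s+1}-u}-\ip{d_{s+1}}{x_{s+1}-u}+\ip{d_s}{x_s-u}\\
&+\ip{d_s+e_s}{x_{s+1}-x_s}+\ip{e_s}{x_s-u}.
\end{align*}
Sum over $s<T$, where $T\le S$, and note that $d_0=0$. Apply $\alpha|\ip vx|\le2\alpha^2\|v\|_*^2+\frac18\|x\|^2$ to the terms containing $d_s+e_s$ and $d_T$. For $u\in\cC$ this gives
\begin{multline}\label{path}
\alpha\sum_{s=1}^T\ip{F(x_s)}{x_s-u}+\tfrac18\|x_T-u\|^2+\sum_{s=1}^T\big(\tfrac18\|x_s-x_{s-1}\|^2+\tfrac\mu2r_s^2\big)\\
\le2\bar D+2\alpha^2\Big(r_T^2+\sum_{s<T}\|d_s+e_s\|_*^2\Big)+Z_T(u).
\end{multline}
Here $Z_T(u)=\sum_{s<T}\big(m_{s+1}(u)+\alpha\ip{e_s}{u-x_s}\big)$ has mean zero for each fixed $u\in K$.

\emph{Step 2: the distance to the snapshot.} Let $V=\sum_{s=1}^S\E r_s^2$ and $J=2\bar D+2\alpha^2V$. For $u=x^*$, the first sum in \eqref{path} is nonnegative. Hence
\[
\max_{T\le S}\E\|x_T-x^*\|^2\le8J,\qquad\sum_{s=1}^S\E\|x_s-x_{s-1}\|^2\le8J,\qquad\mu V\le2J .
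\]
The coin $\chi_s$ is independent of $(x_s,w_{s-1})$. By induction, $\E\|w_s-x^*\|^2\le8J$. Thus $\E r_s^2\le32J$ and $V/S\le32J$.

Moreover, $r_1=\|x_1-x_0\|$ and $r_{s+1}\le\|x_{s+1}-x_s\|+(1-\chi_s)r_s$. Minkowski's inequality gives $\sqrt V\le\sqrt{8J}+\sqrt{1-p}\sqrt V$, and so $p^2V\le32J$. Adding the three bounds on $V$, we get $\rho^2V\le132\bar D+132\alpha^2V$. Since $\alpha\le\rho/17$, it follows that
\[
\alpha^2V\le\bar D,\qquad J\le4\bar D .
\]
By monotonicity, the first term of \eqref{path} with $T=S$ is at least $\alpha S\ip{F(u)}{z^S-u}$. This proves the first claim, and it also gives $\alpha S\,\E\Gap(z^S)\le4\bar D+\E\max_{\cC}Z_S$.

\emph{Step 3: the martingale.} The function $X_{s+1}-W_s$ is affine. Its slope $g_{s+1}$ satisfies $g_1=\alpha\Delta^0$ and $g_{s+1}=\gamma(1-\chi_s)g_s+\alpha\Delta^s$. By (A4) and Step 2,
\[
\|\Delta^s\|_{L^2}\le1+\|x_0-x^*\|+\|w_s-x^*\|_{L^2}+\|r_s\|_{L^2}\le G .
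\]
Hence $\|g_{s+1}\|_{L^2}\le\sqrt{1-p}\,\|g_s\|_{L^2}+\alpha G$, which gives $\|g_s\|_{L^2}\le2\alpha G/p$. Now
\[
Z_S(u)=Z_S(x_0)+\Big\langle\alpha\sum_{s<S}e_s+\frac\mu p\sum_{s=1}^S(\chi_s-p)g_s,\ u-x_0\Big\rangle .
\]
Lemma \ref{lem:max}, applied to each sum, yields $\E\max_{\cC}Z_S\le3\bar D+3G\sqrt{\bar D}\,\alpha\mu\sqrt S\,p^{-3/2}$. The second claim follows.
\end{proof}

\begin{corollary}\label{cor:upper}
Let $M\ge2$ and $0<\eps\le1$. Under (A1)--(A4), Algorithm \ref{alg1} with suitable parameters, depending only on $M,\eps,\bar D$, attains $\E\Gap(z^S)\le\eps$ at cost
$O(M+\min\{\eps^{-2},M^{3/5}\eps^{-6/5},M\eps^{-1}\})$.
\end{corollary}
\begin{proof}
Take $b=1$ and a sufficiently large constant $C=C(\bar D)$. Apply Theorem \ref{thm:upper} with the cheapest of the following three choices:
\[
\begin{array}{llll}
p=1/M,&\mu=0,&\alpha=1/(17\sqrt S),&S=\lceil C\eps^{-2}\rceil;\\[2pt]
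p=1/M,&\mu=\eps^{2/5}M^{-6/5},&\alpha=\sqrt\mu/17,&S=\lceil CM^{3/5}\eps^{-6/5}\rceil;\\[2pt]
p=1/M,&\mu=0,&\alpha=p/17,&S=\lceil CM\eps^{-1}\rceil.
\end{array}
\]
In each case the cost \eqref{cost} is $M+3S$.
\end{proof}

\section{Worst-case examples}

In both examples all components equal $F$. The batch size and the sampling rule therefore play no role, and the coins are the only source of randomness.

\begin{example}\label{ex:game}
Let $K=\cC$ be the product of the probability simplices in $\mathbb R^3$ and $\mathbb R^2$. Use the norm $\|(a,y)\|^2=\|a\|_1^2+\|y\|_1^2$, the negative entropy $f$, and the uniform starting point. The game $\min_a\max_ya^\top Ay$ corresponds to $F(a,y)=(Ay,-A^\top a)$, and $\Gap$ is its duality gap. We have $D(\cdot,x_0)\le\log6$, and (A1)--(A4) hold if all $|A_{ij}|\le\frac12$.

For $c\in[0.43,0.44]$ and $\delta\in(0,0.01]$, consider
\begin{equation}\label{game}
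A=\begin{pmatrix}c-1+\delta&c+1-\delta\\c+1+\delta&c-1-\delta\\\delta&-\delta\end{pmatrix},\qquad
a^\top Ay=\delta t+a_1(c-t)+a_2(c+t),
\end{equation}
where $t=y_1-y_2$. This matrix will be rescaled later. Comparing with the first row and with the column strategy for which $t=c$, we obtain
\begin{equation}\label{gapgame}
\Gap(a,y)\ge(1-\delta)(t-c).
\end{equation}
\end{example}

In this game the first two rows soon become almost extinct, and $t$ drifts slowly upwards. The first row recovers once the average of $t$ in the algorithm's own clock reaches $c$. We will show that the uniform average of $t$ can pass $c$ earlier.

We first describe that clock. Call $0$ and every $s$ with $\chi_s=1$ a \emph{refresh time}. Let $\tau(s)$ be the last refresh time not exceeding $s$, with $\tau(-1)=0$. Then $w_s=x_{\tau(s)}$. For a real sequence $v$, define
\begin{equation}\label{defP}
(\cP v)_0=0,\qquad(\cP v)_{s+1}=\gamma(\cP v)_s+\mu(\cP v)_{\tau(s)}+\alpha v_s,
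\end{equation}
and, for $s\ge1$,
\[
Y_s(v)=(\cP v)_s-(\cP v)_{\tau(s-1)}=\alpha\sum_{j=\tau(s-1)}^{s-1}\gamma^{s-1-j}v_j .
\]
The \emph{clock} is $U=\cP1$. Its increments are $\ell_s=U_{s+1}-U_s=\alpha\gamma^{s-\tau(s)}\in[0,\alpha]$. Put
\[
Y_s=Y_s(1),\qquad H_s=\frac\mu\alpha\max_{1\le j\le s}Y_j^2,\qquad H_0=0 .
\]

Let $I$ be the set of indices of the computed points. Thus $I=\{0,1,\dots,S\}$ for Algorithm \ref{alg1}, and $I=\{0,\frac12,1,\dots,S\}$ for Algorithm \ref{alg2}. Set $U_i=U_{\lceil i\rceil}$ and $H_i=H_{\lceil i\rceil}$. For $v=(v_i)_{i\in I}$ and integer $s$, define $(\cT v)_s=(\cP\tilde v)_s$, where
\[
\tilde v_s=v_s+v_{\tau(s)}-v_{\tau(s-1)}\quad\text{(Algorithm \ref{alg1})},\qquad
\tilde v_s=v_{s+1/2}\quad\text{(Algorithm \ref{alg2})}.
\]
For Algorithm \ref{alg2}, also define $(\cT v)_{s+1/2}=(\cT v)_{s+1}+\alpha(v_{\tau(s)}-v_{s+1/2})$. In both cases $\cT$ is linear, $\cT1=U$, and $(\cT v)_i$ involves only the $v_j$ with $j<i$.

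The entropic update is linear in logarithmic coordinates. Let $t_i$ and $\omega_i$ be the values of $y_1-y_2$ and $a_1-a_2$ at $x_i$. For the game \eqref{game}, the point $x_i$ satisfies
\[
\log\frac{a_1}{a_3}=(\cT t)_i-cU_i,\qquad\log\frac{a_2}{a_3}=-(\cT t)_i-cU_i,\qquad
\frac12\log\frac{y_1}{y_2}=\delta U_i-(\cT\omega)_i .
\]
Consequently,
\begin{equation}\label{dyn}
t_i=\tanh\big(\delta U_i-(\cT\omega)_i\big),\qquad|\omega_i|\le2e^{-cU_i}\sinh|(\cT t)_i| .
\end{equation}

\begin{lemma}\label{lem:T}
The following hold for both algorithms, every outcome of the coins, every $i\in I$ and every $k>0$.
\begin{itemize}
\item[(a)] If $|v_j|\le1$ for $j<i$, then $|(\cT v)_i|\le3U_i$.
\item[(b)] If $v_0=0$ and $|v_j|\le e^{-kU_j}$ for $j<i$, then $|(\cT v)_i|\le6/k$.
\item[(c)] If $|v_j|\le e^{kU_j}$ for $j<i$, then $|(\cT v)_i|\le3e^{k\alpha}(k^{-1}+H_i)e^{kU_i}$.
\item[(d)] If $v_j=\psi_{\lceil j\rceil}$, where $\psi$ is nondecreasing and $\psi_S-\psi_0\le1$, then
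$(\cT v)_S-(\cT v)_i\ge\sum_{j=\lceil i\rceil}^{S-1}\psi_j\ell_j-\alpha$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $s=\lceil i\rceil$. For an integer $j<s$, let $j'$ be the smaller of $s$ and the first refresh time after $j$. Solving \eqref{defP} gives $(\cP v)_s=\sum_{j<s}\pi_jv_j$ with $\pi_j=\alpha\gamma^{j'-1-j}\in[0,\alpha]$. Moreover,
\[
\sum_{l=j}^{s-1}(\pi_l-\ell_l)=\alpha\mu\Big(\sum_{0\le l<j-\tau(j)}\gamma^l\Big)\Big(\sum_{0\le l<j'-j}\gamma^l\Big)\in[0,H_s],
\]
because each bracket is at most $Y_{j'}/\alpha$. This expression vanishes for $j=0$. For $\psi\ge0$, summation by parts therefore gives
\begin{equation}\label{abel}
(\cP\psi)_s\le\sum_{j<s}\psi_j\ell_j+
\begin{cases}0,&\psi\text{ nonincreasing},\\H_s\psi_{s-1},&\psi\text{ nondecreasing}.\end{cases}
\end{equation}

By definition, $(\cT v)_i=\sum_{j<s}\pi_jv_j'$, where $v_j'$ is a signed sum of at most three values $v_l$ with $l<i$ and $l\le j+1$. This proves (a). For (c), use $U_l\le U_j+\alpha$, then \eqref{abel}, and finally $\sum_{j<s}e^{kU_j}\ell_j\le e^{kU_s}/k$.

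For (b), put $\psi_j=e^{-kU_{j+1}/2}$, so that $\sum_j\psi_j\ell_j\le2/k$. We have $U_{j+1}\le2U_j$ for $j\ge1$, because $U_j\ge\alpha$. Hence all the values $v_j$ and $v_{j+1/2}$ that occur are at most $\psi_j$ in absolute value. The term $\sum_j\pi_jv_j$, or its half-integer analogue, is at most $2/k$ in absolute value by \eqref{abel}. The remaining terms are values at refresh times $l$. Each occurs at most twice, with weight at most $\alpha=\ell_l$, so together they contribute at most $4/k$.

For (d), every nondecreasing $\psi$ satisfies
\[
(\cP\psi)_{j+1}-(\cP\psi)_j=\alpha\psi_j-\alpha\mu\sum_{l=\tau(j)}^{j-1}\gamma^{j-1-l}\psi_l\ge\psi_j\ell_j .
\]
For Algorithm \ref{alg1}, the terms $\psi_{\tau(j)}-\psi_{\tau(j-1)}$ are nonnegative with sum at most $1$, so $0\le\cT v-\cP\psi\le\alpha$. For Algorithm \ref{alg2}, apply the last display to $\tilde v_j=\psi_{j+1}\ge\psi_j$, and note that $(\cT v)_i\le(\cT v)_{\lceil i\rceil}$.
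\end{proof}

To measure the randomness of the clock, set
\[
q=1-\gamma(1-p),\qquad\nu=\frac\mu q,\qquad\Lambda=\frac{\alpha pS}q,\qquad h=\frac\nu{\sqrt{pS}},\qquad
\Sigma=h\Lambda=\frac{\alpha\mu\sqrt{pS}}{q^2}.
\]
Note that $\max\{p,\mu\}\le q\le p+\mu$. The next lemma shows that $U_S$ equals $\Lambda$ up to fluctuations of order at most $\Sigma$.

\begin{lemma}\label{lem:clock}
Let $\cM_s(v)=\nu\sum_{j=1}^s(\chi_j-p)Y_j(v)$. For $s\ge1$,
\begin{equation}\label{mart}
(\cP v)_s=\frac\Lambda S\sum_{j<s}v_j+\cM_s(v)+\nu(1-\chi_s)Y_s(v).
\end{equation}
Furthermore, $\E Y_s\le\alpha/q$, $\|Y_s\|_{L^4}\le4\alpha/q$ and
\begin{equation}\label{meanU}
\E U_S\le\alpha\min\{S,(1+pS)/q\}.
\end{equation}
If $pS\ge1$, then $Q=H_S+\max_{s\le S}|U_s-\Lambda s/S|$ satisfies $\|Q\|_{L^2}\le37\Sigma$.
\end{lemma}
\begin{proof}
Let $\eta_s=(\cP v)_s-(\cP v)_{\tau(s)}$. Then $\eta_0=0$, $\eta_s=(1-\chi_s)Y_s(v)$ and $Y_{s+1}(v)=\gamma\eta_s+\alpha v_s$. The increment of $(\cP v)_s-\nu\eta_s$ equals
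\[
\big(1-\nu(1-p)\big)Y_{s+1}(v)-(1-\nu)\eta_s+\nu(\chi_{s+1}-p)Y_{s+1}(v).
\]
Since $1-\nu(1-p)=p/q$ and $1-\nu=\gamma p/q$, the first two terms sum to $\alpha pv_s/q$. This proves \eqref{mart}.

The term $\alpha\gamma^l$ is present in $Y_s$ with probability at most $(1-p)^l$. Hence $\|Y_s\|_{L^r}\le\alpha\sum_{l\ge0}(1-q)^{l/r}\le r\alpha/q$ for $r\ge1$. Now \eqref{meanU} follows from \eqref{mart} and $\ell_s\le\alpha$.

The maximum $Y^*=\max_{s\le S}Y_s$ is attained at a refresh time or at $S$, and $\chi_s$ is independent of $Y_s$. So $\E(Y^*)^r\le(pS+1)(4\alpha/q)^r$ for $r=2,4$. For $pS\ge1$ this gives $\nu\|Y^*\|_{L^2}\le4\sqrt2\,\Sigma$ and $\|H_S\|_{L^2}\le16\sqrt2\,\Sigma$. Doob's inequality gives $\|\max_{s\le S}|\cM_s(1)|\|_{L^2}\le8\Sigma$. Adding the three bounds proves the last claim.
\end{proof}

A clock that advances too little is an obstacle by itself.

\begin{lemma}\label{lem:short}
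For either algorithm and all parameters, there is a $3\times2$ game with entries in $[-\frac12,\frac12]$ for which $\E\Gap(z^S)\ge\frac15\min\{\frac12,1/\E U_S\}$.
\end{lemma}
\begin{proof}
Let every row be $(\delta,-\delta)$, where $\delta=\min\{\frac12,1/\E U_S\}$. Then $\Gap=\delta(1-t)$ and $t_i=\tanh(\delta U_i)\le\tanh(\delta U_S)$. Jensen's inequality gives $\E\Gap(z^S)\ge\delta(1-\tanh1)\ge\delta/5$.
\end{proof}

We return to the game \eqref{game} and compare $t_i$ with the free trajectory $t_i^0=\tanh(\delta U_i)$. Fix the absolute constants
\[
k=\tfrac1{100},\quad B=600,\quad k'=20B,\quad U_*=\tfrac1k\log\tfrac{6B}k,\quad
B_1=Be^{(k+k')U_*},\quad B_2=\tfrac{6B_1}k .
\]
We use the following condition, which a rescaling of the game will enforce:
\begin{equation}\label{avoid}
\mu>0,\qquad\alpha\notin(1/k',\,U_*],\qquad\alpha/\mu\notin(1/k',\,k'U_*^2].
\end{equation}

\begin{lemma}\label{lem:feed}
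Assume \eqref{avoid}, $B_2\delta\le0.01$ and $\alpha\delta\le0.01$. Fix an outcome of the coins with $|\delta U_S-1|\le0.01$, and put $\Gamma=3e^{k\alpha}(k^{-1}+H_S)$. Suppose that a number $\beta$ satisfies
\[
\big(\cT(t^0-c)\big)_S\le-\beta,\qquad\beta\ge2\alpha+8B_2+2,\qquad\Gamma^2\le e^{\beta/2}.
\]
Then, for all $i\in I$,
\begin{equation}\label{close}
|t_i-t_i^0|\le B_2\delta+\Gamma e^{-\beta/2}e^{-k(U_S-U_i)} .
\end{equation}
\end{lemma}
\begin{proof}
Call $i$ \emph{early} if $\delta U_i\le0.1$, and \emph{late} otherwise. We prove by induction that
\begin{equation}\label{ind}
|\omega_i|\le B_1\delta e^{-kU_i}\quad(i\text{ early}),\qquad
|\omega_i|\le e^{-\beta/2}e^{-k(U_S-U_i)}\quad(i\text{ late}).
\end{equation}
Note that $\omega_0=0$. If \eqref{ind} holds for all indices below $i$, then \eqref{close} holds for all indices up to $i$. Indeed, $|t-t^0|\le|\cT\omega|$ by \eqref{dyn}, and Lemma \ref{lem:T}(b),(c) apply to the early and late parts of $\omega$.

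\emph{Early indices.} Let $i$ be early. Suppose that $|(\cT\omega)_j|\le m$ for $j<i$, where $\delta\le m\le0.01$. Then $|t_j|\le\min\{0.11,\,m(U_i+1)\}$ for $j<i$. By Lemma \ref{lem:T}(a), \eqref{dyn}, $c\ge0.43$ and $\sinh r\le re^r$,
\begin{equation}\label{early}
|\omega_i|\le6mU_i(U_i+1)e^{-0.1U_i}\le Bme^{-2kU_i}.
\end{equation}

First consider $i>0$ with $U_i\le U_*$. Then $\alpha\le U_*$, so $\alpha\le1/k'$ by \eqref{avoid}. Since $Y_s\le\min\{U_s,\alpha/\mu\}$, condition \eqref{avoid} also gives
\[
H_i\le\min\{\mu U_*^2/\alpha,\ \alpha/\mu\}\le1/k'.
\]
The constant in Lemma \ref{lem:T}(c) for the rate $k'$ is therefore at most $6e/k'\le1/B$. If $|\omega_j|\le B\delta e^{k'U_j}$ for $j<i$, we may take $m=\delta e^{k'U_i}$ in \eqref{early}, and the same bound follows for $i$. By induction it holds throughout this range, where it implies \eqref{ind}.

For early $i$ with $U_i>U_*$, Lemma \ref{lem:T}(b) allows $m=B_2\delta$. Since $BB_2e^{-kU_*}=B_1$, inequality \eqref{early} gives \eqref{ind}.

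\emph{Late indices.} Let $i$ be late. The mean of $\tanh$ over $[\delta U_i,\delta U_S]$ is at least its mean over $[0.1,0.99]$, which exceeds $0.47$. Since $\ell_j\le\alpha$,
\[
\sum_{j=\lceil i\rceil}^{S-1}(t_j^0-c)\ell_j\ge(0.47-\alpha\delta-c)(U_S-U_i)\ge k(U_S-U_i).
\]
Lemma \ref{lem:T}(d) now gives $(\cT t^0)_i-cU_i\le-\beta+\alpha-k(U_S-U_i)$. Also $\cT t^0\ge0$, because $t^0$ is nonnegative and nondecreasing. By \eqref{close} for $j<i$ and Lemma \ref{lem:T}(a),(c),
\[
|(\cT(t-t^0))_i|\le3B_2\delta U_S+\Gamma^2e^{-\beta/2}\le4B_2+1 .
\]
Using $2\sinh r\le e^r$ in \eqref{dyn}, we get $|\omega_i|\le e^{-\beta+\alpha+4B_2+1}e^{-k(U_S-U_i)}$. This implies \eqref{ind}.
\end{proof}

\begin{theorem}\label{thm:game}
There are absolute constants $c_1>0$ and $C_0\ge1$ with the following property. Consider Algorithm \ref{alg1} or \ref{alg2} with any $\alpha>0$ and $b\ge1$, and suppose that
\[
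0<p\le\tfrac12,\qquad0<\mu\le1,\qquad\sqrt{pS}\ge C_0\max\{1,p^2/\mu\}.
\]
Then, in the setup of Example \ref{ex:game}, some $3\times2$ game with entries in $[-\frac12,\frac12]$ satisfies
\[
\E\Gap(z^S)\ge c_1\min\Big\{1,\frac\mu p\Big\}\frac1{\sqrt{pS}} .
\]
The game may depend on $\alpha,\mu,p$ and $S$.
\end{theorem}
\begin{proof}
Since $\nu\ge\frac12\min\{1,\mu/p\}$, it suffices to prove $\E\Gap(z^S)\gtrsim h$. The hypotheses give
\begin{equation}\label{small}
pS\ge C_0^2,\qquad h\le1/C_0,\qquad\alpha\le4\Sigma/C_0 .
\end{equation}
We choose absolute constants $\kappa,R,\Sigma_0,C_0$, in this order.

\emph{Step 1: reductions.} Running the method on $\theta A$ with step $\alpha$ is the same as running it on $A$ with step $\theta\alpha$. Let $K_0=(k'U_*)^2$. Each of the two intervals in \eqref{avoid} excludes at most one of the steps $\alpha/4$, $\alpha/(4K_0)$ and $\alpha/(4K_0^2)$. Neither $h$ nor the hypotheses involve $\alpha$. At the price of a constant factor, we may therefore assume \eqref{avoid} and allow entries in $[-2,2]$.

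If $\Sigma\le\Sigma_0$, then $\E U_S\le2\Lambda\le2\Sigma_0/h$ by \eqref{meanU}, and Lemma \ref{lem:short} finishes the proof. So let $\Sigma>\Sigma_0$. We use the game \eqref{game} with $\delta=1/\Lambda=h/\Sigma$ and with $c$ close to
\[
c_0=\int_0^1\tanh r\,dr=\log\cosh1=0.4337\ldots
\]
The free trajectory $t^0$ does not depend on $c$.

\emph{Step 2: the clock fluctuates.} Put $v=\widetilde{t^0}-c_0$ and $\cM=\cM_S(v)$. Each $v_j$ is a function of $\chi_1,\dots,\chi_j$, and $|v_j|\le2$. Hence $\cM$ is a sum of martingale differences, and $|Y_s(v)|\le2Y_s$. Lemmas \ref{lem:ros} and \ref{lem:clock} give
\[
\E\cM^4\lesssim\Sigma^4+\Sigma^4/(pS)\lesssim\Sigma^4 .
\]

For a lower bound on the variance, let $n=\lceil1/(2q)\rceil\le1/p$ and $n\le s\le S/100$. With probability $(1-p)^{n-1}\ge\frac12$, we have $\tau(s-1)\le s-n$. In that case $Y_s\ge\alpha n\gamma^{n-1}\ge\alpha/(4q)$.

By Chebyshev's inequality, $Q\le\Lambda/20$ except with probability $(740h)^2\le\frac14$. On that event $\delta U_s\le0.1$, so $v_j\le-0.2$ for all $j<s$. Therefore $|Y_s(v)|\ge\alpha/(20q)$ with probability at least $\frac14$. There are at least $S/200$ such $s$, and so
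\[
\E\cM^2=\nu^2p(1-p)\sum_{s=1}^S\E Y_s(v)^2\gtrsim\Sigma^2 .
\]
H\"older's inequality gives $\E|\cM|\ge(\E\cM^2)^{3/2}(\E\cM^4)^{-1/2}\gtrsim\Sigma$. Since $\E\cM=0$, the negative part of $\cM$ has mean $\frac12\E|\cM|$. By the Paley--Zygmund inequality, there is an absolute $\kappa\in(0,1)$ such that
\[
\Pr\{\cM\le-4\kappa\Sigma\}\ge2\kappa
\]
whenever $C_0$ exceeds an absolute threshold.

Choose $R$ with $(37/R)^2\le\kappa/2$. Note that $\E[2\nu Y_S]\le2\Sigma/\sqrt{pS}$. For large $C_0$, the event
\[
\mathcal E=\{\cM\le-4\kappa\Sigma,\quad Q\le R\Sigma,\quad2\nu Y_S\le\kappa\Sigma/2\}
\]
therefore has probability at least $\kappa$.

\emph{Step 3: the choice of $c$.} Let $\bar t^0=\frac1S\sum_{s=1}^St_s^0$. On $\mathcal E$ we have $|\delta U_s-s/S|\le Rh$ for all $s$. Also $1/S\le\alpha h/\Sigma\le h$. Hence $|\bar t^0-c_0|\le(R+1)h$.

Consider the grid $\{c_0+j\kappa h:\ j\in\mathbb Z,\ |j\kappa|\le R+3\}$, whose size is an absolute constant. For every outcome in $\mathcal E$, some grid point $c$ satisfies
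\begin{equation}\label{window}
\kappa h\le\bar t^0-c\le2\kappa h .
\end{equation}
So one deterministic grid point $c$ satisfies \eqref{window} on an event $\mathcal E'\subset\mathcal E$ with $\Pr(\mathcal E')\gtrsim1$. Fix this $c$. It lies in $[0.43,0.44]$ for large $C_0$.

For both algorithms, $\sum_{j<S}\widetilde{t^0}_j\le S\bar t^0$. Thus \eqref{mart} shows that, on $\mathcal E'$ and for large $C_0$,
\begin{align*}
\big(\cT(t^0-c)\big)_S&=(\cP v)_S-(c-c_0)U_S\\
&\le\Lambda(\bar t^0-c)+\cM+2\nu Y_S+|c-c_0|\,|U_S-\Lambda|\\
&\le-\tfrac32\kappa\Sigma+(R+3)Rh\Sigma\le-\kappa\Sigma .
\end{align*}

\emph{Step 4: the true trajectory.} Put $\beta=\kappa\Sigma$ and work on $\mathcal E'$. By \eqref{small}, for large $C_0$ we have $\alpha\le\beta/4$ and $|\delta U_S-1|\le0.01$. In particular $\Gamma\le3e^{\beta/400}(100+R\Sigma)$. We can therefore choose $\Sigma_0$ so large that
\[
\beta\ge2\alpha+8B_2+2,\quad\Gamma^2\le e^{\beta/2},\quad
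\Gamma(\alpha+2R\Sigma+100)\le e^{\beta/2},\quad B_2+1\le\kappa\Sigma/4 .
\]
Then $B_2\delta\le h\le0.01$ and $\alpha\delta\le h\le0.01$, so Lemma \ref{lem:feed} applies.

We have $U_S-U_s\ge\max\{0,\Lambda(S-s)/S-2R\Sigma\}$ and $\Lambda/S\le\alpha$. Comparison with an integral gives
\[
\frac1S\sum_{s=1}^Se^{-k(U_S-U_s)}\le\delta(\alpha+2R\Sigma+100).
\]
Let $\bar t$ be the value of $t$ at $z^S$. Averaging \eqref{close} yields $|\bar t-\bar t^0|\le(B_2+1)\delta\le\kappa h/4$. By \eqref{gapgame} and \eqref{window}, $\Gap(z^S)\ge\kappa h/2$ on $\mathcal E'$. The gap is always nonnegative, so $\E\Gap(z^S)\gtrsim h$.
\end{proof}

Up to constant factors, the tuning recommended in \cite{AM} is $\mu=p=1/M$ and $\alpha=\sqrt p/17$. Theorems \ref{thm:upper} and \ref{thm:game} immediately give its rate.

\begin{corollary}\label{cor:std}
Let $M\ge2$, $\mu=p=1/M$, $\alpha=\sqrt p/17$ and $S\ge C_0^2M$. Over all problems satisfying (A1)--(A4), Algorithm \ref{alg1} has
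\[
\sup\ \E\Gap(z^S)=\Theta\big(\sqrt{M/S}\big),\qquad
\sup\ \max_{u\in\cC}\E\ip{F(u)}{z^S-u}=O\big(\sqrt M/S\big).
\]
\end{corollary}

The error \eqref{newterm} can be reduced by lowering $\mu$. The second example shows that the step size must then be lowered too.

\begin{example}\label{ex:rot}
Let $K=\mathbb C$, $f=\frac12|\cdot|^2$, $x_0=1$ and $F(x)=\mathrm ix$, and let $\cC$ be the unit disc. Then $D(\cdot,x_0)\le2$ on $\cC$, (A1)--(A4) hold, and $\Gap(z)=|z|$.
\end{example}

\begin{theorem}\label{thm:rot}
If $\alpha\ge1000\sqrt{\mu+p^2}$, then Algorithm \ref{alg1} applied to Example \ref{ex:rot} has $\E\Gap(z^S)\ge\alpha/100$ for every $S$.
\end{theorem}
\begin{proof}
Put $\sigma=\sqrt{\mu+p^2}\le\sqrt2$, $\zeta=\mathrm i\alpha$ and $\mu'=\mu(1-p)$. The means $m_s=\E x_s$ and $n_s=\E(x_s-w_{s-1})$ satisfy $m_0=1$, $n_0=0$ and
\[
m_{s+1}-m_s=-\zeta m_s-(\mu'+p\zeta)n_s,\qquad n_{s+1}-n_s=m_{s+1}-m_s-pn_s .
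\]
The eigenvalues of this recursion are $1+\xi_1$ and $1+\xi_2$, where $\xi_1,\xi_2$ are the roots of
\[
(\xi+\zeta)(\xi+p)+(\mu'+p\zeta)\xi=\xi^2+\big(q+(1+p)\zeta\big)\xi+p\zeta .
\]
Let $\xi_1$ be a root of largest modulus. Then $|\xi_1|\ge\alpha/2$ and $|\xi_1+p|\ge\alpha/3$. Dividing the equation by $\xi_1+p$ gives
\[
|\xi_1+(1+p)\zeta|=\Big|\mu'-\frac{p(\mu'+p\zeta)}{\xi_1+p}\Big|\le3\sigma^2\le\frac{\min\{\alpha,\alpha^2\}}{100}.
\]
It follows that $\xi_2=p\zeta/\xi_1=-\frac p{1+p}(1+\eta)$ with $|\eta|\le\frac12$. Hence $|1+\xi_2|\le1$ and $|\xi_2|\le2p$. Also $|\xi_1|\le3\alpha$ and $\alpha/2\le|\xi_1-\xi_2|\le3\alpha$.

Since $m_1=1-\zeta$, we have $m_s=A_1(1+\xi_1)^s+A_2(1+\xi_2)^s$ with
\[
|A_1|=\frac{|\zeta+\xi_2|}{|\xi_1-\xi_2|}\ge\frac14,\qquad
|A_2|=\frac{|\zeta+\xi_1|}{|\xi_1-\xi_2|}\le2p+\frac{6\sigma^2}\alpha\le\frac{3\alpha}{1000}.
\]
The number $r=|1+\xi_1|\ge\sqrt{1+\alpha^2}-3\sigma^2$ satisfies $r-1\ge\frac13\min\{\alpha,\alpha^2\}$ and $r\ge\alpha/2$. Thus $r(r-1)\ge\alpha^2/6$, and
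\[
\Big|\sum_{s=1}^S(1+\xi_1)^s\Big|\ge\frac{r(r^S-1)}{|\xi_1|}\ge\frac{Sr(r-1)}{3\alpha}\ge\frac{S\alpha}{18}.
\]
Therefore $\E\Gap(z^S)\ge|\E z^S|\ge\alpha/72-3\alpha/1000\ge\alpha/100$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $M\ge2$ and $0<\eps\le1$. Let $N^*(M,\eps)$ be the infimum of the cost \eqref{cost} over all $(\alpha,\mu,p,b,S)$ for which Algorithm \ref{alg1} has $\E\Gap(z^S)\le\eps$ on every problem satisfying (A1)--(A4). Then
\[
N^*(M,\eps)=\Theta\Big(M+\min\big\{\eps^{-2},\ M^{3/5}\eps^{-6/5},\ M\eps^{-1}\big\}\Big).
\]
The lower bound already holds in one fixed setup, the product of the setups of Examples \ref{ex:game} and \ref{ex:rot}.
\end{theorem}
\begin{proof}
The upper bound is Corollary \ref{cor:upper}. In the product setup, add the squared norms and the functions $f$, and extend each operator by zero on the other factor. The iteration decouples, and $D(\cdot,x_0)\le2+\log6\le\bar D$ on $\cC$. So all the preceding lower bounds apply.

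Suppose that the parameters guarantee accuracy $\eps$. We have $N\ge M+S+pMS$, so we may assume $\eps<1/10$. If $\alpha\ge1000\rho$, Theorem \ref{thm:rot} gives $\eps\ge10/\sqrt S$, and then $N\gtrsim\eps^{-2}$. Otherwise, Lemma \ref{lem:short} and \eqref{meanU} give
\begin{equation}\label{need}
\rho\min\{S,(1+pS)/q\}\gtrsim1/\eps .
\end{equation}

If $pS\le C_0^2$, then $\rho^2\lesssim\mu+1/S$, and the minimum in \eqref{need} is $\lesssim(\mu+1/S)^{-1}$. Thus $1/\eps\lesssim\sqrt S$, and again $N\gtrsim\eps^{-2}$.

Now let $pS>C_0^2$. By \eqref{need}, the largest of $S$, $4p^2S^2$ and $\mu S^2$ is $\gtrsim\eps^{-2}$. In the first two cases we get $N\gtrsim\eps^{-2}$ and $N\gtrsim M/\eps$, respectively. In the third case $\mu\ge4p^2$, so $p\le\frac12$ and Theorem \ref{thm:game} applies. If $\mu\ge p$, it gives $S\ge pS\gtrsim\eps^{-2}$. If $\mu<p$, it gives
\[
\eps\gtrsim\frac{\mu}{p^{3/2}S^{1/2}}\gtrsim\frac{\eps^{-2}}{(pS)^{3/2}S}\ge\frac{\eps^{-2}M^{3/2}}{N^{5/2}} .
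\]
This is $N\gtrsim M^{3/5}\eps^{-6/5}$.
\end{proof}

\begin{remark}
The middle term is the smallest one for $M^{-2}\le\eps\le M^{-3/4}$. At $\eps=1/M$, for instance, the complexity is $\Theta(M^{9/5})$, against $O(M^{3/2})$ in the Euclidean setup. Example \ref{ex:rot} serves only to exclude large steps. For $\alpha\le1000\rho$, the lower bound holds on $3\times2$ games alone.
\end{remark}

\section{Conclusions}

We have determined what the approach of \cite{WZ} achieves once the snapshot is kept between refreshes and serves as the inertial anchor. For monotone problems normalized by (A1)--(A4), with constant parameters and uniform averaging, the findings are as follows.
\begin{itemize}
\item[(i)] The Euclidean restriction in the loopless results of \cite{AM} cannot simply be dropped. For fixed $\mu>0$ and $p\le\frac12$, both loopless FoRB and loopless mirror-prox have worst-case expected gap $\Omega(S^{-1/2})$ on $3\times2$ games with the entropy.
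\item[(ii)] The best complexity of loopless FoRB is $\Theta(M+\min\{\eps^{-2},M^{3/5}\eps^{-6/5},M/\eps\})$. In the middle regime it is attained with the inertial weight $\eps^{2/5}M^{-6/5}$, far below the Euclidean choice $1/M$.
\item[(iii)] For this method, interchanging maximum and expectation in the gap changes the rate from $S^{-1/2}$ to $O(S^{-1})$ under the tuning of Corollary \ref{cor:std}.
\end{itemize}
These are not oracle lower bounds. They do not cover other single-loop methods or other output rules, such as weights that depend on the coins. We have not optimized the absolute constants, and those in Theorem \ref{thm:game} are very poor.

\begin{thebibliography}{99}
\bibitem{ACW} A. Alacaoglu, V. Cevher, S. J. Wright, On the complexity of a practical primal-dual coordinate method, arXiv:2201.07684 (2022).
\bibitem{AM} A. Alacaoglu, Y. Malitsky, Stochastic variance reduction for variational inequality methods, COLT (2022), arXiv:2102.08352.
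\bibitem{AMC} A. Alacaoglu, Y. Malitsky, V. Cevher, Forward-reflected-backward method with variance reduction, Comput. Optim. Appl. 80 (2021).
\bibitem{AZ} Z. Alizadeh, E. Yazdandoost Hamedani, A. Jalilzadeh, Variance-reduction for variational inequality problems with Bregman distance function, arXiv:2405.10735 (2024).
\bibitem{Cai} Y. Cai, G. Farina, J. Grand-Cl\'ement, C. Kroer, C.-W. Lee, H. Luo, W. Zheng, Fast last-iterate convergence of learning in games requires forgetful algorithms, NeurIPS (2024).
\bibitem{CJST} Y. Carmon, Y. Jin, A. Sidford, K. Tian, Variance reduction for matrix games, NeurIPS (2019).
\bibitem{DESSS} P. Dvurechensky, A. Ebner, J. C. Schnebel, S. Shtern, M. Staudigl, Stochastic variance reduced extragradient methods for solving hierarchical variational inequalities, arXiv:2602.13510 (2026).
\bibitem{HH} P. Hall, C. C. Heyde, Martingale Limit Theory and Its Application, Academic Press (1980).
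\bibitem{HXZ} Y. Han, G. Xie, Z. Zhang, Lower complexity bounds of finite-sum optimization problems: the results and construction, J. Mach. Learn. Res. 25 (2024).
\bibitem{KHR} D. Kovalev, S. Horv\'ath, P. Richt\'arik, Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop, ALT (2020).
\bibitem{MT} Y. Malitsky, M. K. Tam, A forward-backward splitting method for monotone inclusions without cocoercivity, SIAM J. Optim. 30 (2020).
\bibitem{Nem} A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, SIAM J. Optim. 15 (2004).
\bibitem{NJLS} A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro, Robust stochastic approximation approach to stochastic programming, SIAM J. Optim. 19 (2009).
\bibitem{WZ} Z.-B. Wang, Z.-C. Zhang, Single-loop variance reduction methods in Bregman setups for finite-sum structured variational inequalities, arXiv:2511.16007 (2025).
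\end{thebibliography}

\end{document}
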